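# Distributed and Quantized Online Multi-kernel Learning with Square-Root Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nodes that learn one multi-kernel model from separate data streams must keep exchanging information. With $P$ kernels and $D$ random features per kernel, the model has $N=2DP$ parameters, and quantizing its gradient costs at least $N$ bits per node and time slot. The present work shows that $\tilde O(\sqrt N)$ bits suffice to retain the regret of unquantized learning, even if the data adapt to all past models. More generally, $J$ nodes that each broadcast $b$ bits per slot attain regret $\tilde O\big(J\sqrt{T(1+\min\{N/\beta^2,T/\beta\})}\big)$ over $T\ge P^2$ slots, where $\beta=\max\{b,\sqrt{Jb}\}$. For high-dimensional inputs and $T\le D$, a lower bound matches this rate up to logarithmic factors. For a fixed number of nodes, nonlinear predictors cannot improve on it, and deterministic protocols cannot achieve the square-root saving.**

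***Index Terms*—Multi-kernel learning, quantization, distributed learning, regret, adaptive adversary**

## I. Introduction

Sensor networks and fleets of mobile devices often have to maintain one predictor while their data arrive at different places. Kernel methods suit such tasks because they fit nonlinear functions by convex optimization, and a dictionary of kernels removes the need to select one in advance. Random features (RFs) [2] give these models a fixed size. An accurate approximation needs many features, however, and the resulting messages can overwhelm the network.

Shen, Karimi-Bidhendi and Jafarkhani [1] proposed a distributed online multi-kernel learning (OMKL) scheme that applies the $M$-level quantizer of [3] to all $N=2DP$ gradient entries. Their Theorem 1 bounds the expected regret against the best single-kernel model $\boldsymbol\theta_p^*$ by

$$\frac{J\ln P}{\eta}+\frac{J\|\boldsymbol\theta_p^*\|^2}{2\eta}+\eta JT\Big(1+\frac{L^2+\sigma_L^2}{2}\Big),\qquad \sigma_L^2=L^2\min\Big\{\frac{2D}{M^2},\frac{\sqrt{2D}}{M}\Big\}.\tag{1}$$

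Here $\eta$ is the stepsize and $L$ bounds the gradients. Each message has about $N\log_2M$ bits.

Later work covers gossip networks [4] and reduces the upload to $O(D)$ real numbers by sampling kernels [5, 6, 7]. With such messages, Li et al. [7] obtain regret $\tilde O(J\sqrt{T(1+P/J)})$. For general convex losses in dimension $N$, the $b$-bit encoding of [8] multiplies the regret by about $\sqrt{1+N/b}$. For $\delta$-contractive compressors, the optimal factor is $\delta^{-1/2}$ [9]; see [10] for general graphs. All these guarantees need messages of length linear in $D$ to reach the unquantized rate. A fixed random projection removes the dimension for independent samples [11], but that analysis requires the data to be independent of the projection.

This paper shows that a linear message length is unnecessary. Up to logarithms, the quantization penalty $\sigma_L^2/L^2$ in (1) can be replaced by

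$$\Gamma(\beta):=\min\Big\{\frac{N}{\beta^2},\frac{T}{\beta}\Big\},\qquad \beta:=\max\{b,\sqrt{Jb}\}.\tag{2}$$

For $b\ge J$, the first term is $N/b^2$. Earlier bounds have $N/b$, or $N/(Jb)$ when independent quantization errors are averaged over the nodes. The guarantee holds against every convex combination of bounded single-kernel models and for adaptively chosen data. We also prove a matching lower bound.

The algorithm borrows several known ideas. Nodes store what they have not yet sent, as in error feedback [13, 14], and add an unbiased estimate of this residual, as in [15]. Kernel weights follow a variant of reward doubling [16]. The new step is to use the estimate for one slot only, and to give it more weight than exact compensation would require. The lower bound draws on feedback coding [18, 19] and on the transcript bounds of [20].

Section II specifies the learning problem, and Section III describes the algorithm. Upper and lower bounds are stated in Sections IV and V, and Section VI lists open questions. Proofs are collected in the appendices.

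## II. Preliminaries

### A. RF-based multi-kernel models

For kernel $p\in\{1,\dots,P\}$, frequencies $\mathbf v_{p,1},\dots,\mathbf v_{p,D}\in\mathbb R^d$ define the features

$$\mathbf z_p(\mathbf x)=D^{-1/2}\big[\sin(\mathbf v_{p,1}^\top\mathbf x),\dots,\sin(\mathbf v_{p,D}^\top\mathbf x),\cos(\mathbf v_{p,1}^\top\mathbf x),\dots,\cos(\mathbf v_{p,D}^\top\mathbf x)\big]^\top .$$

The frequencies are fixed and public. Stacking the $P$ blocks gives $\mathbf z(\mathbf x)\in\mathbb R^N$. A subscript $p$ selects a block, and dropping the node superscript denotes an average, as in $\mathbf g=J^{-1}\sum_j\mathbf g^j$. The comparators are the functions $\mathbf u^\top\mathbf z(\cdot)$ with

$$\mathbf u\in\mathcal U:=\Big\{\mathbf u\in\mathbb R^N:\sum_p\|\mathbf u_p\|\le B\Big\}.$$

This set contains all single-kernel models of norm at most $B$ and all their convex combinations.

### B. Network and regret

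As in [1], the $J$ nodes form a complete graph and hold identical models. Slot $t$ has four steps.

1. The environment selects inputs $\mathbf x_t^1,\dots,\mathbf x_t^J$, without revealing them.
2. Each node broadcasts $b$ bits. These depend on its past data, earlier broadcasts, and private or common random bits.
3. All nodes compute the same $\boldsymbol\theta_t\in\mathbb R^N$ from the broadcasts and the common random bits.
4. Node $j$ receives $\mathbf x_t^j$, predicts $\hat y_t^j=\boldsymbol\theta_t^\top\mathbf z(\mathbf x_t^j)$, and observes its loss function $\mathcal L_t^j:\mathbb R\to\mathbb R$.

The regret is

$$\mathrm{Reg}(T):=\mathbb E\Big[\sum_{t=1}^T\sum_{j=1}^J\mathcal L_t^j(\hat y_t^j)-\min_{\mathbf u\in\mathcal U}\sum_{t=1}^T\sum_{j=1}^J\mathcal L_t^j\big(\mathbf u^\top\mathbf z(\mathbf x_t^j)\big)\Big].\tag{3}$$

The common model is essential. If nodes may hold different models, isolated learners already attain the worst-case rate [7, 12].

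Replacing $\mathcal L(\hat y)$ by $\mathcal L(B\hat y)/(BL)$ reduces $L$-Lipschitz losses to the case $B=L=1$. We use this normalization in the algorithm and in all proofs. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(NT)$.

## III. Quantized OMKL with a probed residual

A message consists of at most $3n$ words of $\omega$ bits. Define

$$\omega=\lceil\log_2(4DT^2+1)\rceil,\quad n=\Big\lfloor\frac b{3\omega}\Big\rfloor,\quad m=\lceil24\ln(12PT^2)\rceil,\quad \gamma=\max\{1,\lfloor\sqrt{J/n}\rfloor\},\quad k=\gamma n,$$

and suppose that $n\ge m$.

### A. Polling the network

Suppose each node $j$ holds numbers $v_1^j,\dots,v_k^j$. A *poll* estimates their $k$ network averages with $n$ words per node. The indices are split into $n$ groups of size $\gamma$. Independently for each node and group, the common random bits select one index uniformly, and the node broadcasts that entry. The estimates are

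$$\hat v_l=\frac\gamma J\sum_{j\text{ that sent entry }l}v_l^j .$$

Shorter lists are padded with zeros.

### B. Model and weight updates

The remaining parameters are

$$\Lambda=\log_2(2P),\quad H=\lceil T/\Lambda\rceil,\quad \delta=\min\{1,k/N\},\quad V=18+\frac{162}{k(\delta+1/H)},$$

$$r=\sqrt{6VH},\quad \rho=\Big\lceil\frac{P}{\lfloor n/m\rfloor}\Big\rceil,\quad R=2r+\rho+1,\quad w_0=\frac{2R}{PVH}.$$

After predicting, node $j$ uses a subgradient of its loss to form

$$\mathbf g_t^j=-(\mathcal L_t^j)'(\hat y_t^j)\,\mathbf z(\mathbf x_t^j)/\sqrt2 .$$

The entries lie in $[-\sigma,\sigma]$, where $\sigma=(2D)^{-1/2}$. Using fresh random bits, the node rounds each entry without bias to an adjacent multiple of $\sigma/T$. The result $\tilde{\mathbf g}_t^j$ has blocks of norm at most one.

Each kernel runs in phases of at most $H$ slots. Node $j$ stores the sum $\mathbf s_p^j$ of its rounded gradients in the current phase, and a residual $\mathbf e_p^j$. All nodes share a vector $\mathbf q_p$, the age $h_p$ of the phase, and a weight $w_p$. Write $W=\sum_pw_p$ and $\lambda_p=4-h_p/H\in[3,4]$. Let $p(i)$ be the kernel that owns coordinate $i$, and let $\mathbf 1_i$ be the $i$th unit vector.

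**Algorithm 1** Quantized OMKL with a probed residual

*Initialization:* $w_p=w_0$, $h_p=0$, and $\mathbf q_p=\mathbf s_p^j=\mathbf e_p^j=\mathbf 0$ for all $p,j$.

For $t=1,\dots,T$, with fresh random bits in every step:

1. **Test.** Take the next $\min\{P,\lfloor n/m\rfloor\}$ kernels in cyclic order. For each, draw a common uniform $\mathbf A\in\{\pm1\}^{m\times2D}$, and let every node broadcast $\mathbf A\mathbf s_p^j$. Raise an alarm for $p$ if $\|\mathbf A\mathbf s_p\|^2\ge2mr^2$.
2. **Flush.** Draw a common uniform set of $\min\{k,N\}$ coordinates. Poll these entries of the $\mathbf e^j$ and add the estimates to $\mathbf q$. Every node sets all these entries of $\mathbf e^j$ to zero. Increase every $h_p$ by one.
3. **Probe.** Draw common i.i.d. coordinates $i_1,\dots,i_k$, where $i$ has probability $w_{p(i)}/(2DW)$. Poll the entries $e^j_{i_l}$ to obtain $\hat v_l$, and set
$$\boldsymbol\theta_t=(w_p\mathbf q_p)_{p=1}^P+\frac{2DW}{k}\sum_{l=1}^k(1+\lambda_{p(i_l)})\,\hat v_l\,\mathbf 1_{i_l}.\tag{4}$$
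4. **Learn.** Node $j$ predicts, forms $\tilde{\mathbf g}_t^j$, and adds it to both $\mathbf s^j$ and $\mathbf e^j$.
5. **Restart.** If $p$ had an alarm, double $w_p$. Otherwise, if $h_p=H$, halve $w_p$. In either case, start a new phase by setting $h_p$, $\mathbf q_p$ and all $\mathbf s_p^j,\mathbf e_p^j$ to zero.

### C. Communication efficiency

Every transmitted number is $\sigma/T$ times an integer of magnitude at most $2DT^2$, so it fits exactly in one word. Each of Steps 1–3 uses at most $n$ words per node. A node can compute all of them before hearing the other messages of the slot. One simultaneous broadcast of $b$ bits therefore suffices.

The saving comes from a balance between Steps 2 and 3. If the residual has squared norm $\mathcal E$, probing it causes a prediction error of order $\sqrt{\mathcal E/k}$. The extra weight $\lambda_p$ in (4) earns the learner a credit of order $k\mathcal E/N$ at every flush. The error exceeds the credit by at most $O(N/k^2)$, however large the residual becomes.

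## IV. Regret analysis

The analysis rests on two conditions.

**(as1)** *Every $\mathcal L_t^j$ is convex and $L$-Lipschitz on $\mathbb R$.*

**(as2)** *The inputs of slot $t$ may depend on everything that happened before slot $t$, including the nodes' random bits, but not on their random bits from slot $t$ onward. The losses of slot $t$ may also depend on $\boldsymbol\theta_t$.*

The hinge, logistic and absolute losses satisfy (as1). Losses that are Lipschitz only on $[-B,B]$, such as the square loss with bounded labels, can be handled by clipping. With $[\hat y]$ denoting the nearest point of $[-B,B]$, run the algorithm on $\mathcal L([\hat y])+L|\hat y-[\hat y]|$ and predict $[\hat y]$. Condition (as2) includes every data sequence fixed in advance.

The first result shows that the learner's gain pays for the growth of the weights.

**Lemma 1:** *Under (as1) and (as2) with $B=L=1$, the final total weight $W_{T+1}$ of Algorithm 1 satisfies*

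$$\mathbb E\sum_{t=1}^T\boldsymbol\theta_t^\top\mathbf g_t\ \ge\ \frac{VH}2\,\mathbb E[W_{T+1}]-2R .$$

*Proof:* See Appendix A. ■

A comparator can gain much only if some weight doubles many times. This leads to the main result.

**Theorem 1:** *Suppose that (as1) and (as2) hold, $P\le T$, and $b\ge3m\omega$. For an absolute constant $C$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le 9JBL\,R\Lambda\le C\,JBL\Big[\sqrt{T\Lambda\,(1+\Gamma(k))}+\frac{Pm\Lambda}{n}\Big],\tag{5}$$

*where $\Gamma$ is defined in (2) and $k\ge\beta/(12\omega)$. In particular, if $P\le\sqrt T$, then*

$$b=O\Big(\min\Big\{\sqrt N,\frac NJ\Big\}\log(NT)+\log^{5/2}(NT)\Big)\tag{6}$$

*bits per node and slot give $\mathrm{Reg}(T)=O\big(JBL\sqrt{T\log(2P)}\big)$.*

*Proof:* See Appendix B. ■

**Remark:** The condition $b\ge3m\omega$ asks for only $O(\log^2(NT))$ bits. To remove the quantization penalty, (1) needs order $N\log D$ bits, and [7] sends at least order $D$ real numbers. For fixed $P$, (6) is $\tilde O(\sqrt D)$.

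Two features of the setting matter. First, the nodes share random bits. Second, the learner is charged only for its predictions. The constraint $\mathbf u\in\mathcal U$ replaces the norm penalty that [1] allows in the loss, and $\boldsymbol\theta_t$ may lie outside $\mathcal U$. The lower bounds in [8, 9] concern general convex losses or prescribed compressors, so they do not apply here. The constants in (5) are not optimized, and the improvement is asymptotic.

## V. Lower bounds

When $d$ is small, nodes can simply exchange their samples. The lower bounds therefore use high-dimensional inputs.

**(as3)** *The $PD$ frequency vectors are linearly independent.*

For Gaussian kernels, (as3) holds almost surely when $d\ge PD$.

**Theorem 2:** *Let (as3) hold and let $b\ge1$. For every protocol, there is an environment that satisfies (as1) and (as2), observes only past models, and forces*

$$\mathrm{Reg}(T)\ge JBL\,\max\Big\{\sqrt{T/2},\ 10^{-5}\sqrt{T\,\Gamma^*}-\frac T{\sqrt D}\Big\}.\tag{7}$$

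*Here one may take:*

- *(a) $\Gamma^*=\Gamma(\beta)$ for all protocols of Section II-B;*
- *(b) $\Gamma^*=\min\{N/(Jb),T\}$ for the deterministic ones among them;*
- *(c) $\Gamma^*=\Gamma(Jb)$ if the common model $\boldsymbol\theta_t^\top\mathbf z(\cdot)$ may be replaced by an arbitrary function $f_t$.*

*Proof:* See Appendix C. ■

**Corollary 1:** *Under (as1)–(as3), with $P^2\le T\le D$ and $b\ge3m\omega$, the minimax regret is*

$$\tilde\Theta\Big(JBL\sqrt{T\big(1+\min\{N/\beta^2,\,T/\beta\}\big)}\Big).$$

*If also $T\ge\sqrt N$, the smallest budget that gives regret $\tilde O(JBL\sqrt T)$ is $\tilde\Theta(1+\min\{\sqrt N,N/J\})$.*

*Proof:* In (5), $Pm\Lambda/n\le\Lambda\sqrt T$. In (7), $T/\sqrt D\le\sqrt T$, so the maximum is at least a constant times $\sqrt{T(1+\Gamma(\beta))}$. For $T\ge\sqrt N$, we have $\Gamma(\beta)=\tilde O(1)$ exactly when $\beta$ is at least $\sqrt N$ up to logarithms. Finally, $\beta\ge\sqrt N$ is equivalent to $b\ge\min\{\sqrt N,N/J\}$. ■

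**Remark:** The subtracted term in (7) has the order of the usual RF approximation error [7]. Thus $T\le D$ is the range in which that error does not exceed $\sqrt T$. For fixed $J$ and $P$ and for $T=D$, deterministic protocols need order $N$ bits by (b), while randomized protocols need $\tilde\Theta(\sqrt N)$.

## VI. Conclusion

A network can maintain one multi-kernel model at the unquantized regret rate with messages whose length is roughly the square root of the model size. Against adaptive data, the resulting trade-off is optimal up to logarithms in the range of Corollary 1. Three questions remain open: (i) the minimax regret for horizons much longer than $D$; (ii) the optimal dependence on $J$ for arbitrary nonlinear models; and (iii) the exact logarithmic factors.

## Appendix A: Proof of Lemma 1

Two auxiliary lemmas are needed.

**Lemma 2:** *A poll is unbiased, and for all fixed $c_1,\dots,c_k$,*

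$$\mathrm{Var}\Big(\sum_lc_l\hat v_l\Big)\le\frac1{kJ}\sum_j\sum_lc_l^2(v_l^j)^2 .$$

*Proof:* Each entry is sent with probability $1/\gamma$, which gives unbiasedness. If $\gamma=1$, the variance is zero. Otherwise $\gamma^2n\le J$, that is, $\gamma/J\le1/k$. The contributions of the node–group pairs are independent, and their second moments sum to $\gamma J^{-2}\sum_{j,l}c_l^2(v_l^j)^2$. ■

Call a test *accurate* if $\frac12\|\mathbf s_p\|^2\le\|\mathbf A\mathbf s_p\|^2/m\le\frac32\|\mathbf s_p\|^2$.

**Lemma 3:** *Given the past, a test is inaccurate with probability at most $\epsilon:=1/(6PT^2)$.*

*Proof:* By [17], for a fixed unit vector $\mathbf s$ and $0<\alpha<1$,

$$\Pr\big(\big|\|\mathbf A\mathbf s\|^2/m-1\big|>\alpha\big)\le2\exp\big(-\tfrac m2(\alpha^2/2-\alpha^3/3)\big).$$

For $\alpha=1/2$, the right side is $2e^{-m/24}\le\epsilon$. ■

Now define

$$\mathcal E_p=\|\mathbf e_p\|^2+\frac1{kJ}\sum_j\|\mathbf e_p^j\|^2,\qquad U_p=\|\mathbf q_p+\mathbf e_p\|^2+\|\mathbf q_p+\mathbf e_p-\mathbf s_p\|^2+\lambda_p\mathcal E_p,$$

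$$\Psi=\sum_pw_p\big(U_p+V(2H-h_p)\big).$$

Note that $U_p\ge\|\mathbf s_p\|^2/2$. We follow $\Psi$ through slot $t$, conditioning on the past and on the inputs of that slot. The weights stay fixed until Step 5.

*Flush.* Let $\mathcal E_p'$ be the value of $\mathcal E_p$ after Step 2. Each coordinate is selected with probability $\delta$, so $\mathbb E\mathcal E_p'=(1-\delta)\mathcal E_p$. By Lemma 2, $\mathbf q_p+\mathbf e_p$ changes by a zero-mean vector with expected squared norm at most $\delta\mathcal E_p$. Hence the first two terms of $U_p$ together grow by at most $2\delta\mathcal E_p$ in expectation.

Since $\lambda_p\ge3$, and the increase of $h_p$ lowers $\lambda_p$ by $1/H$, the expected change of $U_p$ is at most

$$2\delta\mathcal E_p-3\delta\mathcal E_p-\mathbb E\mathcal E_p'/H\le-(\delta+1/H)\,\mathbb E\mathcal E_p'.\tag{8}$$

*Probe.* Condition also on the state after Step 2, and put $X=\sum_pw_p\mathcal E_p'$. The mean $\bar{\boldsymbol\theta}_t$ of (4) has blocks $w_p(\mathbf q_p+(1+\lambda_p)\mathbf e_p)$.

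Fix $j$ and let $\boldsymbol\phi=\mathbf z(\mathbf x_t^j)/\sqrt2$. By (as2), $\boldsymbol\phi$ does not depend on the probe. The random part of $\boldsymbol\theta_t^\top\boldsymbol\phi$ is $\sum_lc_l\hat v_l$, where

$$c_l=\frac{2DW}k(1+\lambda_{p(i_l)})\phi_{i_l},\qquad c_l^2\le\frac{50DW^2}{k^2}.$$

Apply the law of total variance, conditioning on $i_1,\dots,i_k$. Lemma 2 bounds the conditional variance, and the conditional mean $\sum_lc_le_{i_l}$ is a sum of independent terms. Therefore

$$\mathrm{Var}(\boldsymbol\theta_t^\top\boldsymbol\phi)\le k\cdot\frac{50DW^2}{k^2}\sum_p\frac{w_p}{2DW}\mathcal E_p'=\frac{25WX}k .$$

The vector $\mathbf g_t^j$ is $\boldsymbol\phi$ times a scalar in $[-1,1]$. Although this scalar may depend on the probe, we obtain

$$\mathbb E\big|(\boldsymbol\theta_t-\bar{\boldsymbol\theta}_t)^\top\mathbf g_t\big|\le5\sqrt{WX/k}.\tag{9}$$

*Learn.* Step 4 leaves the second term of $U_p$ unchanged. Expand the other squares, using $\|\tilde{\mathbf g}_{t,p}^j\|\le1$, $\lambda_p\le4$ and $J^{-1}\sum_j\|\mathbf e_p^j\|\le\sqrt{k\mathcal E_p'}$. This shows that $U_p$ grows by at most

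$$2\big(\mathbf q_p+(1+\lambda_p)\mathbf e_p\big)^\top\tilde{\mathbf g}_{t,p}+9+8\sqrt{\mathcal E_p'/k}.$$

By Cauchy–Schwarz, $\sum_pw_pU_p$ grows by at most $2\bar{\boldsymbol\theta}_t^\top\tilde{\mathbf g}_t+9W+8\sqrt{WX/k}$.

Combine this with (8), (9) and the unbiasedness of rounding. The expected change of $\sum_pw_pU_p$ over Steps 2–4 is at most

$$2\mathbb E[\boldsymbol\theta_t^\top\mathbf g_t]+9W+\mathbb E\big[18\sqrt{WX/k}-(\delta+1/H)X\big]\le2\mathbb E[\boldsymbol\theta_t^\top\mathbf g_t]+\frac{VW}2.\tag{10}$$

The inequality holds because the last bracket is at most $81W/(k(\delta+1/H))$ for every $X\ge0$. In addition, the increase of the ages lowers $\sum_pw_pV(2H-h_p)$ by $VW$.

*Restart.* Before Step 5, the $p$th term of $\Psi$ is at least $w_p(U_p+VH)$. Halving replaces it by $w_pVH$, which is no larger. Doubling replaces it by $4w_pVH$.

If the alarm came from an accurate test, then $\|\mathbf s_p\|\ge\sqrt{4/3}\,r\ge r+1$ in Step 1, because $r>10$. After Step 4, we thus have $\|\mathbf s_p\|\ge r$ and $U_p\ge3VH$, so the term does not increase. An inaccurate test increases it by at most $3w_pVH$. By Lemma 3, Step 5 adds at most $3VH\epsilon W\le VW/2$ in expectation.

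Altogether, $\mathbb E[\Psi_{t+1}-\Psi_t]\le2\mathbb E[\boldsymbol\theta_t^\top\mathbf g_t]$. Sum over $t$, and use $\Psi_1=2VHPw_0=4R$ and $\Psi_{T+1}\ge VHW_{T+1}$. This proves Lemma 1. ■

## Appendix B: Proof of Theorem 1

Convexity and the definition of $\mathcal U$ give

$$\mathrm{Reg}(T)\le\sqrt2J\,\mathbb E\Big[\max_p\Big\|\sum_t\mathbf g_{t,p}\Big\|-\sum_t\boldsymbol\theta_t^\top\mathbf g_t\Big].\tag{11}$$

Rounding changes each block by at most $1/T$ per slot. It therefore changes the maximum in (11) by at most one.

Suppose that all tests are accurate. We claim that $\|\mathbf s_p\|\le R$ after Step 4 of the last slot of every phase, including the unfinished one. This is clear for a phase of at most $\rho$ slots. In a longer phase, kernel $p$ was tested without alarm in one of the $\rho$ slots preceding the last. At that test $\|\mathbf s_p\|<2r$, and at most $\rho+1$ gradients were added afterwards. This proves the claim.

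Kernel $p$ has at most $T/H\le\Lambda$ halvings. Its number of doublings equals its number of halvings plus

$$\log_2\frac{w_{p,T+1}}{w_0}\le\log_2P+\frac{W_{T+1}}{Pw_0}=\Lambda-1+\frac{VH\,W_{T+1}}{2R},$$

where we used $\log_2x\le x$. Counting the unfinished phase as well, we obtain

$$\max_p\Big\|\sum_t\tilde{\mathbf g}_{t,p}\Big\|\le3R\Lambda+\frac{VH}2W_{T+1}.\tag{12}$$

Some test is inaccurate with probability at most $PT\epsilon=1/(6T)$, and the left side of (12) never exceeds $T$. Hence (12) holds in expectation with an additional $1/6$. Insert this and Lemma 1 into (11). The terms in $W_{T+1}$ cancel, leaving

$$\mathrm{Reg}(T)\le\sqrt2J\,(3R\Lambda+2R+7/6)\le9JR\Lambda .$$

Since $\Lambda\le P\le T$, we have $\Lambda H\le2T$, and so $r\Lambda\le\sqrt{12VT\Lambda}$. Moreover, $V\le180+162\,\Gamma(k)$ and $\rho\le1+2Pm/n$. These bounds yield (5).

The definitions give $k\ge\frac12\max\{n,\sqrt{Jn}\}$ and $n\ge b/(6\omega)$, so $k\ge\beta/(12\omega)$. Finally, let $P\le\sqrt T$ and $n\ge\min\{\sqrt N,N/J\}+m\sqrt\Lambda$. Then $\Gamma(k)\le4$ and $Pm\Lambda/n\le\sqrt{T\Lambda}$, which proves (6). ■

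## Appendix C: Proof of Theorem 2

### A. Common construction

By (as3), for every $\boldsymbol\chi\in\{\pm1\}^{PD}$ there is an input whose sine features vanish and whose cosine features equal $\boldsymbol\chi/\sqrt D$. We identify this input with $\boldsymbol\chi$ and discard the sine coordinates, so blocks have length $D$. All nonzero losses have the hinge form $(\tau-y\hat y)_+$ with $y=\pm1$. We use Khintchine's inequality $\mathbb E|\mathbf h^\top\boldsymbol\varepsilon|\ge\|\mathbf h\|/\sqrt2$ for uniform signs $\boldsymbol\varepsilon$ [21].

For the first bound in (7), take $\tau=1$. Give all nodes one fixed input and the same fair random label $y_t$. Any learner has expected loss at least $T$ per node, while the best comparator has loss $T-|\sum_ty_t|$. Thus $\mathrm{Reg}(T)\ge J\sqrt{T/2}$.

For the second bound, let $\beta'=\beta$ in case (a) and $\beta'=Jb$ in cases (b) and (c). Set

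$$K=\min\{T,\lfloor PD/(1200\beta')\rfloor\}.$$

If $K=0$, then $\Gamma^*<2400$, and the first bound suffices. Otherwise $K\ge\min\{T,N/\beta'\}/4800$. Use $Q=\lfloor T/K\rfloor\ge T/(2K)$ epochs of $K$ slots, followed by zero losses.

Each epoch begins with an independent draw of $\mathbf c\in[-1,1]^{PD}$, whose entries are i.i.d. with mean zero and variance $\psi$. For a parameter $a\le1/10$, put $\tau=\frac a5\sqrt{\psi/Q}$.

Fix a kernel $p$, to be chosen below, and let $\boldsymbol\Sigma$ be the sum of the blocks $\mathbf c_p$ over all epochs. Then $\mathbb E\|\boldsymbol\Sigma\|^2=QD\psi$. The comparator is supported on block $p$. It equals $\boldsymbol\Sigma/(5\sqrt{QD\psi})$ if this vector has norm at most one, and zero otherwise. By Markov's inequality, its expected loss on input $y\boldsymbol\chi$ with label $y$ is at most

$$\frac\tau{25}+\frac{\tau}{aD\psi}\,\mathbb E\big|\boldsymbol\Sigma^\top\boldsymbol\chi_p-aD\psi\big|,\qquad\text{where }\ \frac{\tau\sqrt{QD\psi}}{aD\psi}=\frac1{5\sqrt D}.\tag{13}$$

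In each case we show that, averaged over the nodes and the $QK$ slots, the expected losses satisfy

$$\text{learner}\ge0.26\,\tau,\qquad\text{comparator}\le0.14\,\tau+1/\sqrt D.\tag{14}$$

It follows that $\mathrm{Reg}(T)\ge J\big(0.024\,a\sqrt{\psi TK/2}-T/\sqrt D\big)$. We will have $a^2\psi\ge1/(200\beta')$ in (a) and (c), and $a^2\psi=1/200$ in (b). Since $0.0012/\sqrt{4800}>10^{-5}$, this gives (7).

Within an epoch, number the slots $1,\dots,K$. Let $\mathcal F_0$ contain all models and all draws of the environment from earlier epochs. Let $\mathcal F_t$ also contain the models of slots $1,\dots,t$.

### B. Cases (a) and (b)

For (a), take $\nu=\min\{J,\sqrt{Jb}\}=Jb/\beta'$ and $a=\nu/(10\sqrt{Jb})$. Let $(1+c_i)/2$ have the $\mathrm{Beta}(\nu/2,\nu/2)$ law. Then $\psi=1/(\nu+1)$ and $\nu\psi\ge1/2$.

Given $\mathbf c$, draw $\boldsymbol\xi^1,\dots,\boldsymbol\xi^J\in\{\pm1\}^{PD}$, each with mean $\mathbf c$ and with all entries independent. Write $\boldsymbol\xi$ for their average and $\boldsymbol\mu_t=\mathbb E[\boldsymbol\xi\mid\mathcal F_t]$, so $\boldsymbol\mu_0=\mathbf 0$.

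In slot $t$, draw uniform signs $\boldsymbol\varepsilon_t$. Give node $j$ the label $1$ and an input $\boldsymbol\chi_t^j$ with conditionally independent entries and mean

$$a(\boldsymbol\xi^j-\boldsymbol\mu_{t-1})+\boldsymbol\varepsilon_t/2 .\tag{15}$$

This defines the environment recursively, using only past models.

**Lemma 4:** *For $1\le\nu\le J$, it holds that $\mathbb E\|\boldsymbol\mu_K\|^2\le6JbK/\nu^2$.*

*Proof:* Fix the history before the epoch, all random bits of the protocol, and the auxiliary random variables used to generate inputs from (15). These are independent of $(\mathbf c,\boldsymbol\xi^1,\dots,\boldsymbol\xi^J)$. Each message of node $j$ is now a function of $\boldsymbol\xi^j$ and earlier messages. The models are functions of the epoch's transcript $\Pi$, which has $JbK$ bits. By Jensen's inequality, it suffices to bound $\mathbb E\|\mathbb E[\boldsymbol\xi\mid\Pi]\|^2$.

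Condition on $\mathbf c$, and put $\mathbf m^j=\mathbb E[\boldsymbol\xi^j-\mathbf c\mid\Pi,\mathbf c]$. Every prefix of the transcript restricts $(\boldsymbol\xi^1,\dots,\boldsymbol\xi^J)$ to a product set, so these vectors remain conditionally independent. Revealing one more message therefore changes only the conditional mean of its sender. Orthogonality of martingale increments gives $\mathbb E[(\mathbf m^j)^\top\mathbf m^{j'}]=0$ for $j\ne j'$.

Stack the vectors $\boldsymbol\xi^j-\mathbf c$ into $\mathbf Y$. For a transcript of conditional probability $\pi>0$, let $\mathbf m$ stack the corresponding values of $\mathbf m^j$. Jensen's inequality and Hoeffding's lemma yield

$$\pi e^{\|\mathbf m\|^2}\le\mathbb E\big[e^{\mathbf m^\top\mathbf Y}\mid\mathbf c\big]\le e^{\|\mathbf m\|^2/2}.$$

Thus $\|\mathbf m\|^2\le2\ln(1/\pi)$. Let $\mathbf S=\sum_j(\boldsymbol\xi^j-\mathbf c)$. Since the entropy of $\Pi$ is at most $JbK\ln2$,

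$$\mathbb E\|\mathbb E[\mathbf S\mid\Pi]\|^2\le\sum_j\mathbb E\|\mathbf m^j\|^2\le2JbK\ln2 .$$

Beta conjugacy gives $\mathbb E[\mathbf c\mid\boldsymbol\xi^1,\dots,\boldsymbol\xi^J]=J\boldsymbol\xi/(J+\nu)$. Hence $\mathbb E[\boldsymbol\xi\mid\Pi]=(1/J+1/\nu)\,\mathbb E[\mathbf S\mid\Pi]$. The lemma follows from $\nu\le J$ and $8\ln2<6$. ■

*The learner.* Let $\boldsymbol\Delta_t=\boldsymbol\mu_t-\boldsymbol\mu_{t-1}$. Given $\mathcal F_t$ and $\boldsymbol\varepsilon_t$, the average input has mean $a\boldsymbol\Delta_t+\boldsymbol\varepsilon_t/2$. Put $\alpha=a\boldsymbol\theta_t^\top\boldsymbol\Delta_t/\sqrt D$ and $Z=\boldsymbol\theta_t^\top\boldsymbol\varepsilon_t/(2\sqrt D)$. By convexity and the symmetry of $Z$, the expected average loss given $\mathcal F_t$ is at least

$$\mathbb E(\tau-\alpha-Z)_+=\tfrac12\big(\tau-\alpha+\mathbb E|\tau-\alpha-Z|\big)\ge\tfrac12\big(\tau-\alpha+\mathbb E|Z|\big).$$

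By Khintchine's inequality, this is at least $\tau/2$ whenever $8a^2\|\boldsymbol\Delta_t\|^2\le1$. Losses are nonnegative, so the expected loss is always at least $\frac\tau2(1-8a^2\|\boldsymbol\Delta_t\|^2)$. Lemma 4 gives

$$8a^2\sum_t\mathbb E\|\boldsymbol\Delta_t\|^2=8a^2\,\mathbb E\|\boldsymbol\mu_K\|^2\le0.48K,$$

which proves the first half of (14).

*The comparator.* By Lemma 4, we can choose $p$ so that $\mathbb E\|\boldsymbol\mu_{K,p}\|^2$, averaged over the epochs, is at most $6\beta'K/(\nu P)$. Restrict all vectors to block $p$, and write $\boldsymbol\mu=\boldsymbol\mu_{t-1}$. Then

$$\boldsymbol\Sigma^\top\boldsymbol\chi_t^j-aD\psi=\boldsymbol\Sigma^\top\big(\boldsymbol\chi_t^j-a(\boldsymbol\xi^j-\boldsymbol\mu)\big)+a(\boldsymbol\Sigma^\top\boldsymbol\xi^j-D\psi)-a(\boldsymbol\Sigma-\mathbf c)^\top\boldsymbol\mu-a\,\mathbf c^\top\boldsymbol\mu .$$

We bound the four terms in order.

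1. The input noise has conditionally independent centered entries of variance at most one. The second moment of this term is at most $QD\psi$.
2. The products $\Sigma_i\xi_i^j$ are independent, with mean $\psi$ and second moment $Q\psi$. The second moment of this term is at most $a^2QD\psi$.
3. Split $\boldsymbol\Sigma-\mathbf c$ into the sums $\boldsymbol\Sigma_<$ and $\boldsymbol\Sigma_>$ over earlier and later epochs. We have $\boldsymbol\Sigma_<^\top\boldsymbol\mu=\mathbb E[\boldsymbol\Sigma_<^\top\boldsymbol\xi\mid\mathcal F_{t-1}]$. This has second moment at most $\mathbb E\|\boldsymbol\Sigma_<\|^2$, because $\boldsymbol\xi$ is independent of $\boldsymbol\Sigma_<$ and has independent centered entries in $[-1,1]$. The vector $\boldsymbol\Sigma_>$ has independent centered entries and is independent of $(\boldsymbol\Sigma_<,\boldsymbol\mu)$, and $|\mu_i|\le1$. The second moment of the whole term is therefore at most $a^2QD\psi$.
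4. By Cauchy–Schwarz, $\mathbb E|\mathbf c^\top\boldsymbol\mu|\le(D\psi\,\mathbb E\|\boldsymbol\mu_{K,p}\|^2)^{1/2}$.

In (13), the first three terms contribute at most $(1+2a)/(5\sqrt D)$. On average, the fourth contributes at most $\tau\sqrt{12\beta'K/(PD)}\le\tau/10$. This proves (14) in case (a).

In case (b), the environment can compute $\boldsymbol\theta_t$ from the data it has already generated. It can therefore use $\boldsymbol\mu_t$ in place of $\boldsymbol\mu_{t-1}$ in (15). Take $\nu=1$ and $a=1/10$, so that again $\beta'=Jb/\nu$. Lemma 4 and the comparator bound hold with the same proofs. Now $\alpha=0$, so the learner's expected loss is at least $\tau/2$, and (14) follows.

### C. Case (c)

We use two published facts, with divergences measured in nats.

- **Marton's inequality [22].** Every law $\pi$ on $\{\pm1\}^{PD}$ can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{PD\cdot\mathrm{KL}(\pi\|\mathrm{unif})/2}$.
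- **Strong data processing [23].** Let $\mathbf c'$ be uniform on the cube, and let $\boldsymbol\chi$ have conditionally independent sign entries with mean $a\mathbf c'$. Then $I(F;\boldsymbol\chi)\le a^2I(F;\mathbf c')$ for every Markov chain $F-\mathbf c'-\boldsymbol\chi$.

Let $\mathbf c$ be uniform on the cube, so $\psi=1$, and take $a=1/(10\sqrt{\beta'})$. In slot $t$, apply Marton's coupling to the law of $\mathbf c$ given $\mathcal F_{t-1}$. Using fresh randomness, this produces a vector $\mathbf c_t'$ that is uniform given $\mathcal F_{t-1}$. Draw $\boldsymbol\chi_t$ with conditionally independent entries and mean $a\mathbf c_t'$, and draw a fair sign $y_t$. All nodes receive the input $y_t\boldsymbol\chi_t$ and the label $y_t$.

The models are determined by the epoch's $\beta'K$ transmitted bits and by variables independent of $\mathbf c$. Hence $I(\mathbf c;\mathcal F_K)\le\beta'K\ln2$. Given $\mathcal F_{t-1}$, the chain $f_t-\mathbf c-\mathbf c_t'-\boldsymbol\chi_t$ is Markov. The two facts and the chain rule now give

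$$\mathbb E\,d_{\rm H}(\mathbf c,\mathbf c_t')\le\frac{PD}{50},\qquad\sum_{t=1}^KI(\boldsymbol\chi_t;f_t\mid\mathcal F_{t-1})\le\frac K{100}.\tag{16}$$

Let $\pi_t$ be the law of $\boldsymbol\chi_t$ given $\mathcal F_t$. For every prediction $\hat y$, we have $(\tau-\hat y)_++(\tau+\hat y)_+\ge2\tau$. By Pinsker's inequality, the learner's conditional expected loss is therefore at least

$$\tau\sum_{\boldsymbol\chi}\min\{\pi_t(\boldsymbol\chi),\pi_t(-\boldsymbol\chi)\}\ge\tau\Big(1-\sqrt{2\,\mathrm{KL}(\pi_t\|\mathrm{unif})}\Big).$$

Since $\boldsymbol\chi_t$ is uniform given $\mathcal F_{t-1}$, the expected divergence equals the $t$th mutual information in (16). The average loss is thus at least $(1-\sqrt{0.02})\tau>0.85\tau$.

By (16), some block $p$ has expected Hamming distance at most $D/50$, averaged over all slots. On that block,

$$\boldsymbol\Sigma^\top\boldsymbol\chi_t-aD=\boldsymbol\Sigma^\top(\boldsymbol\chi_t-a\mathbf c_t')+a(\boldsymbol\Sigma-\mathbf c)^\top\mathbf c_t'-2a\,d_{\rm H}(\mathbf c,\mathbf c_t').$$

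The first term has second moment at most $QD$. The second has second moment at most $a^2QD$, since $\mathbf c_t'$ is uniform and independent of $\boldsymbol\Sigma-\mathbf c$. By (13), the comparator's average loss is at most $0.08\tau+(1+a)/(5\sqrt D)$. This establishes (14) and completes the proof. ■
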